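\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{The Vertex Sample Complexity of Free Energy is Nearly Linear\\ for Sparse Ferromagnets and Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain, Koehler and Mossel showed that the free energy of an Ising model $J$ on $n$ vertices can be estimated from the model induced on $q$ random vertices, with $q$ growing like the eighth power of the inverse accuracy. At zero temperature, recent work has identified the worst-case error per vertex as $\sqrt\kappa$, where $\kappa=\|J\|_F^2/q$. When is this square root necessary at positive temperature?

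We prove that the expected error is at most $11\sqrt\kappa$ for every Ising model, and then go below this rate. Apart from a fluctuation term of order $q^{-1/2}$, only the large eigenvalues of $J$ contribute at the square-root rate, and the rest of the spectrum contributes at rate $1/q$. For ferromagnets no spectral condition is needed: at every temperature, $\sqrt\kappa$ can be replaced by $\kappa^{2/3}$, and by $\kappa\log(1/\kappa)$ if the row sums are bounded. All these rates are attained. On graphs of degree $d$ at a fixed temperature, the sample size for error $\epsilon n$ therefore drops from $(n/d)\epsilon^{-2}$ to $(n/d)\epsilon^{-1}\log(1/\epsilon)+\epsilon^{-2}$ for all ferromagnets, and to $(n/d)\epsilon^{-1}+\epsilon^{-2}$ for couplings of arbitrary sign on good expanders.

The proofs rest on an inequality comparing vertex sampling with a random external field, and on an interpolation along a branching diffusion.
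\end{abstract}

\section{Introduction}

An \emph{Ising model} on $[n]$ is given by a real symmetric matrix $J$ with zero diagonal. It assigns to $x\in\{\pm1\}^n$ a probability proportional to $\exp(x^TJx)$, and its \emph{free energy} is
\[ \F=\log\sum_{x\in\{\pm1\}^n}\exp(x^TJx). \]
The model is \emph{ferromagnetic} if all $J_{ij}\ge0$. The free energy of $tJ$, divided by $t$, tends to $\max_x x^TJx$ as $t\to\infty$. Estimating free energies thus includes problems such as MAX-CUT as a zero-temperature limit.

We study the most direct way of estimating $\F$ from a small part of the model. Choose a uniformly random $Q\subseteq[n]$ of size $q$, where $1\le q\le n$, and compute the free energy $\F_Q$ of the restriction of $\frac nqJ$ to $Q\times Q$. The \emph{vertex sample complexity} is the value of $q$ at which $\frac nq\F_Q$ becomes a good approximation to $\F$. We write
\[ \err_q(J):=\E\left|\frac{\F}{n}-\frac{\F_Q}{q}\right|,\qquad \kappa:=\frac{\|J\|_F^2}{q}. \]
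For a $d$-regular graph with couplings of order $1/d$, the quantity $1/\kappa$ is proportional to the average degree of the sampled graph.

\subsection{The vertex sample complexity: main results}

Our starting point is the main theorem of Jain, Koehler and Mossel \cite{JKM}. It states that if $q\ge128000\,\omega$, where $\omega=\log(1/\epsilon)/\epsilon^8$, then with probability at least $19/20$,
\begin{equation}\label{eq:jkm}
\Big|\F-\frac nq\F_Q\Big|\le4000\epsilon n\Big(\|J\|_F+\epsilon n\max_{i,j}|J_{ij}|+\omega/q\Big).
\end{equation}

More is known at zero temperature. For dense MAX-CUT, Alon, Fernandez de la Vega, Kannan and Karpinski \cite{AVKK} obtained sample complexity $\tilde O(\epsilon^{-4})$, and the logarithm was removed in \cite{RV,MS}. The optimal exponent $2$ was recently reached by Bender and Krauthgamer \cite{BK} and by Bei and Wu \cite{BW}. These two papers are the closest to ours, and both cover sparse instances. The first shows that $O((n/d)\epsilon^{-2})$ vertices suffice for MAX-CUT on graphs of average degree $d$. The second bounds the sampling bias for maxima of multilinear forms. For $\max_xx^TJx$ its bound is $O(\sqrt\kappa)$ per vertex, and it is tight in the worst case.

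We show that the square-root rate holds at every temperature, but that only the large eigenvalues of $J$ and the row sums are charged at this rate. Let $J_i$ be the $i$th row of $J$, let $\lambda_1,\dots,\lambda_n$ be its eigenvalues, and set
\[
\beta:=\max_i\|J_i\|_1,\qquad
\bar\beta^2:=\frac1n\sum_i\|J_i\|_1^2,\qquad
\Lambda^2:=\sum_{|\lambda_k|>1/16}\lambda_k^2,\qquad
K^2:=n\sum_i\|J_i\|_2^4 .
\]
We call $\beta$ the \emph{width}. The quantity $\Lambda^2$ is a threshold rank in the sense of \cite{OT}. We have $\bar\beta\le\min\{\beta,\|J\|_F\}$ and $\Lambda\le\|J\|_F$. Also $K\ge\|J\|_F^2$, with equality when all rows have the same length. Throughout, $C$ and $c$ denote positive absolute constants.

\begin{theorem}\label{thm:general}
For every Ising model $J$ and every $q$,
\begin{align}
\err_q(J)&\le\frac{11\|J\|_F}{\sqrt q},\label{eq:slow}\\
\err_q(J)&\le C\left(\frac Kq+\frac{1+\bar\beta+\Lambda}{\sqrt q}\right).\label{eq:fast}
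\end{align}
\end{theorem}

By Markov's inequality, \eqref{eq:slow} gives \eqref{eq:jkm} without its last two terms as soon as $q\ge1/(400\epsilon^2)$. This is the positive-temperature counterpart of \cite{BK,BW}. Our main contributions are \eqref{eq:fast} and the next theorem, which go below that rate.

\begin{theorem}\label{thm:ferro}
For every ferromagnetic Ising model $J$ and every $q$,
\[
\err_q(J)\le C\min\Big\{\kappa^{2/3},\ \kappa\big(\beta+\log(e+1/\kappa)\big)\Big\}+C\,\frac{1+\bar\beta}{\sqrt q}.
\]
\end{theorem}

Theorem~\ref{thm:ferro} assumes nothing about regularity, expansion or distance from the critical temperature. Each of the four dependences on $\kappa$ above is tight up to a constant factor.

\begin{theorem}\label{thm:lower}
Let $M$ be a sufficiently large integer. Each of the following occurs for pairs $(J,q)$ with $q$ arbitrarily large, $\bar\beta\le2$ and $c/M\le\kappa\le2/M$.
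\begin{enumerate}
\item[(a)] $\beta=2$, $K=\|J\|_F^2$, and $\err_q(J)\ge c\sqrt\kappa$.
\item[(b)] $J$ is ferromagnetic and $\err_q(J)\ge c\kappa^{2/3}$.
\item[(c)] $J$ is ferromagnetic, $\beta\le1/2$, and $\err_q(J)\ge c\kappa\log(1/\kappa)$.
\item[(d)] $\Lambda=0$, $K=\|J\|_F^2$, and $\err_q(J)\ge c\kappa$.
\end{enumerate}
\end{theorem}

These lower bounds concern the estimator $\frac nq\F_Q$ and not arbitrary algorithms. Part (b) shows that the second expression in the minimum in Theorem~\ref{thm:ferro} must depend on $\beta$. We do not claim that the linear dependence is optimal.

Finally, the square-root bound extends to Markov random fields. Here $x^TJx$ is replaced by a multilinear polynomial $J(x)=\sum_{\alpha\subseteq[n]}J_\alpha x^\alpha$, and the sampled model has coefficients $(n/q)^{|\alpha|-1}J_\alpha$ for $\alpha\subseteq Q$. Put $\|J_{=d}\|_F^2=\sum_{|\alpha|=d}J_\alpha^2$. For fields of order $r$, the result of \cite{JKM} requires $q\ge10^6r^7\log(1/\epsilon)/\epsilon^8$ and has a further factor $r^3$ in the error. In the same normalization, no dependence on $r$ is needed.

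\begin{theorem}\label{thm:mrf}
For every Markov random field $J$, of any order, and every $q\ge16$,
\[ \E\Big|\F-\frac nq\F_Q\Big|\le\frac{12}{\sqrt q}\sum_{d\ge1}n^{d/2}\|J_{=d}\|_F. \]
\end{theorem}

\subsection{Examples}

\begin{example}[Graphs of degree $d$]\label{ex:degree}
Fix $\beta_0>0$. Let $J$ be supported on a graph of maximum degree $d$, with $|J_{ij}|\le\beta_0/d$. Then $\beta\le\beta_0$ and $\|J\|_F^2\le K\le\beta_0^2n/d$. Up to factors depending on $\beta_0$, the following sample sizes suffice for error $\epsilon n$.
\begin{center}
\begin{tabular}{ll}
all models, by \eqref{eq:jkm} & $\tilde O\big((n/d)^4\epsilon^{-8}\big)$\\
all models, by \eqref{eq:slow} & $(n/d)\,\epsilon^{-2}$\\
ferromagnets, by Theorem~\ref{thm:ferro} & $(n/d)\,\epsilon^{-1}\log(1/\epsilon)+\epsilon^{-2}$\\
models with $\Lambda=O(1)$, by \eqref{eq:fast} & $(n/d)\,\epsilon^{-1}+\epsilon^{-2}$
\end{tabular}
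\end{center}
For dense graphs the last three lines agree. Once $d\le\epsilon n$, the last two are smaller than the second by a factor $1/\epsilon$, up to the logarithm.
\end{example}

\begin{example}[Arbitrary couplings on expanders]
In Example~\ref{ex:degree}, suppose that the graph is $d$-regular with adjacency matrix $dP$, and that the second largest eigenvalue of $P$ is at most $\lambda:=1/(512\beta_0^2)$. Then $\Lambda\le32\beta_0^2$ for every choice of the couplings, so the last line of the table applies.

To see this we use the local-to-global argument of \cite{BRS}. Let $\Pi$ project onto the span of the $k$ eigenvectors of $J$ with eigenvalue above $1/16$. Put $u_i=\Pi_{ii}^{1/2}$ and $X_{ij}=\Pi_{ij}^2/(u_iu_j)$, with $0/0=0$. Then $X\succeq0$, $\tr X=\|u\|_2^2=k$, and $\sum_{i,j}X_{ij}\le\sum_{i,j}\Pi_{ij}^2/u_i^2\le n$. Since $P\preceq\lambda\Id+\one\one^T/n$, Cauchy--Schwarz gives
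\[
\frac k{16}\le\tr(J\Pi)\le\beta_0\sum_{i,j}P_{ij}|\Pi_{ij}|\le\beta_0\sqrt{u^TPu\cdot\tr(PX)}\le\beta_0\sqrt{k(\lambda k+1)}.
\]
Hence $k\le512\beta_0^2$. The same holds for $-J$, and $\|J\|_{\rm op}\le\beta_0$.
\end{example}

\subsection{Application to sublinear time algorithms}

As observed in \cite{JKM}, a sample from a ferromagnet is ferromagnetic, so $\F_Q$ can be approximated in polynomial time by the algorithm of Jerrum and Sinclair \cite{JS}. Take the median of $O(\log(1/\delta))$ independent runs. For the ferromagnets of Example~\ref{ex:degree}, this estimates $\F$ within $\epsilon n$ with probability $1-\delta$. Each run reads $O((n/d)^2\epsilon^{-2}\log^2(1/\epsilon)+\epsilon^{-4})$ entries of $J$, where the square-root rate would give $O((n/d)^2\epsilon^{-4})$.

\subsection{Overview of the techniques}

After a routine reduction, we may keep each vertex independently with probability $p=q/n$, and only the bias needs to be bounded. Sampling then multiplies the spin $x_i$ by a weight $w_i\in\{0,1/p\}$ of mean one. In Section~\ref{sec:comparison} we show that the expected free energy can only increase if this multiplicative noise is replaced by additive noise. For Ising models, additive noise is a random external field on the \emph{original} model. The argument is modelled on symmetrization and on the coordinatewise proof of the contraction principle \cite{LT}, tools which also underlie \cite{BK,BW}. The additional point here is that the sample and the full model are at different temperatures, which the reverse Minkowski inequality handles at no cost.

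Bounding the effect of the field by its $\ell_1$ norm gives \eqref{eq:slow}. For \eqref{eq:fast} we use that, once the components along the large eigenvalues are fixed, the variational problem is strongly concave and responds to the field quadratically.

A ferromagnet may have many large eigenvalues, and its susceptibility may diverge. Here we move continuously from the weights $\one$ to weights dominating $w$, along independent Feller diffusions. The drift of the variational free energy is a susceptibility weighted by squared magnetizations. In a ferromagnet the susceptibility is large only where the magnetization is small, and a matrix form of this fact bounds the drift even at criticality.

\section{Preliminaries}

\subsection{Independent sampling}

Let $J$ be a multilinear polynomial. An Ising model corresponds to $J_{\{i,j\}}=2J_{ij}$. Let $p=q/n$, and let $\E_x$ denote the average over uniform signs. For $T\subseteq[n]$ put
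\[ \Psi(T):=\frac1p\log\E_x\exp\Big(\sum_{\alpha\subseteq T}p^{1-|\alpha|}J_\alpha x^\alpha\Big), \]
so that $\frac nq\F_Q-\F=\Psi(Q)-\log\E_xe^{J(x)}$. Let $S$ contain each vertex independently with probability $p$, and put $w=\one_S/p$. Then $\Psi(S)=\frac1p\log\E_xe^{pJ(w_1x_1,\dots,w_nx_n)}$. We define the \emph{bias} by
\[ b:=\frac1n\Big(\E\Psi(S)-\log\E_xe^{J(x)}\Big). \]
Theorem~\ref{thm:comparison} will show that $b\ge0$. The next lemma uses a coupling and the Efron--Stein inequality, as is done for optima in \cite{BW}.

\begin{lemma}\label{lem:reduction}
We have
\begin{equation}\label{eq:red}
n\big|\err_q(J)-|b|\big|\le\frac2{\sqrt q}\sum_\alpha|\alpha||J_\alpha|+\bigg(\frac1p\sum_i\E\Big(\sum_{\alpha\ni i}|J_\alpha|w^{\alpha\setminus\{i\}}\Big)^2\bigg)^{1/2}.
\end{equation}
For Ising models, $\big|\err_q(J)-|b|\big|\le(6\bar\beta+2\sqrt\kappa)/\sqrt q$.
\end{lemma}

\begin{proof}
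Order $[n]$ uniformly at random and let $N\sim\mathrm{Bin}(n,p)$ be independent of the order. Let $Q$ and $S$ be the first $q$ and the first $N$ vertices. The left side of \eqref{eq:red} is at most $\E|\Psi(Q)-\Psi(S)|+(\operatorname{Var}\Psi(S))^{1/2}$. For any two sets $T,T'$,
\begin{equation}\label{eq:lip}
|\Psi(T)-\Psi(T')|\le\sum_\alpha p^{-|\alpha|}|J_\alpha|\,|\one_{\alpha\subseteq T}-\one_{\alpha\subseteq T'}|.
\end{equation}

Let $|\alpha|=d$ and $\pi=\Pr[\alpha\subseteq Q]$. Then $0\le p^d-\pi\le p^d\min\{1,d^2/q\}\le p^dd/\sqrt q$. Given $\alpha\subseteq Q$, each element of $\alpha$ misses $S$ with probability $\E(q-N)_+/q\le1/(2\sqrt q)$. Therefore
\[ \E|\one_{\alpha\subseteq Q}-\one_{\alpha\subseteq S}|=2\Pr[\alpha\subseteq Q,\ \alpha\not\subseteq S]+p^d-\pi\le2dp^d/\sqrt q, \]
which gives the first term of \eqref{eq:red}. The second follows from \eqref{eq:lip} and the Efron--Stein inequality
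$\operatorname{Var}\Psi(S)\le p\sum_i\E(\Psi(S\cup\{i\})-\Psi(S\setminus\{i\}))^2$.

For Ising models the first term equals $4q^{-1/2}\sum_i\|J_i\|_1\le4n\bar\beta/\sqrt q$. The square of the second is at most $\frac4p\sum_i(\|J_i\|_1^2+\|J_i\|_2^2/p)=4n^2(\bar\beta^2+\kappa)/q$.
\end{proof}

\subsection{The variational free energy}

For $m\in[-1,1]$ let
\[ I(m):=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)}, \]
so that $I'=\artanh$ and $I''\ge1$. For a symmetric matrix $A$ and $h\in\R^n$, define
\begin{gather*}
\psi_A(h):=\log\E_xe^{x^TAx/2+h\cdot x},\\
f_A(m):=\tfrac12m^TAm-\sum_iI(m_i),\qquad \varphi_A(h):=\max_{m\in[-1,1]^n}\big(f_A(m)+h\cdot m\big).
\end{gather*}
An Ising model $J$ corresponds to $A=2J$. By the Gibbs variational principle, $\varphi_A\le\psi_A$. We split $A$ spectrally as
\begin{equation}\label{eq:split}
A=L_++B-L_-,\qquad A':=B-L_-,
\end{equation}
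where $L_+$, $B$ and $-L_-$ carry the eigenvalues in $(\frac18,\infty)$, $[-\frac18,\frac18]$ and $(-\infty,-\frac18)$.

We need a bound on $\psi_A-\varphi_A$; see \cite{JKM2,Aug,Eld,DM} for bounds of this kind. The following one is only a tool and we claim no novelty for it. Its proof combines the usual proof of the Hanson--Wright inequality with a net over the top eigenspace, a device also used in \cite{KLR}. We interpret $t\log(e+n/t)$ as $0$ at $t=0$.

\begin{lemma}\label{lem:mf}
Let $A$ be a symmetric $n\times n$ matrix with zero diagonal, and let $k=\operatorname{rank}L_+$. For every $h$,
\[ \psi_A(h)-\varphi_A(h)\le C\|A\|_F^2+Ck\log(e+n/k). \]
In particular, this difference is at most $C\|A\|_F^2+C\sqrt n\|L_+\|_F$, and at most $C\|A\|_F^2\log(e+n/\|A\|_F^2)$.
\end{lemma}

\begin{proof}
Note that $\tr L_++\tr L_-\le8\|A\|_F^2$. We first treat $A'$. A maximizer $m$ for $\varphi_{A'}(h)$ is interior, so $\artanh m=A'm+h$. The product measure $\nu$ with mean $m$ has density $\exp\sum_i[I(m_i)+(x_i-m_i)\artanh m_i]$ with respect to the uniform measure. Writing $y=x-m$, we get
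\[ \psi_{A'}(h)-\varphi_{A'}(h)=\log\E_\nu e^{y^TA'y/2}\le\log\E_\nu e^{y^TBy/2}. \]
As $B_{ii}\le(L_-)_{ii}$, the diagonal of $B$ contributes at most $2\tr L_-$ to the exponent. The off-diagonal part $B_0$ has $\|B_0\|_{\rm op}\le1/4$. The decoupling inequality \cite[Theorem 6.1.1]{Ver} states that $\E F(y^TB_0y)\le\E F(4y^TB_0y')$ for convex $F$, where $y'$ is an independent copy of $y$. Applying it, and then Hoeffding's lemma $\E e^{t\cdot y}\le e^{\|t\|_2^2/2}$ twice, we obtain
\[ \E e^{y^TB_0y/2}\le\E e^{2g^TB_0g'}=\det(\Id-4B_0^2)^{-1/2}\le e^{3\|A\|_F^2}, \]
where $g,g'$ are independent standard Gaussian vectors. Thus $\psi_{A'}(h)\le\varphi_{A'}(h)+C\|A\|_F^2$ for all $h$.

Now write $L_+=\sum_{j\le k}\mu_jv_jv_j^T$ with orthonormal $v_j$. For $z$ in $\mathcal Z=\{z\in\mathbb Z^k:\|z\|_2^2\le n\}$, the function
\[ \ell_z(m)=\tfrac12m^TL_+m-\tfrac12\sum_j\mu_j(v_j\cdot m-z_j)^2 \]
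is affine and is at most $\frac12m^TL_+m$. For each $x\in\{\pm1\}^n$, rounding the numbers $v_j\cdot x$ towards zero gives $z\in\mathcal Z$ with $\frac12x^TL_+x\le\ell_z(x)+\frac12\tr L_+$. By the bound for $A'$,
\[ e^{\psi_A(h)}\le e^{\tr L_+/2}\sum_{z\in\mathcal Z}\E_xe^{x^TA'x/2+h\cdot x+\ell_z(x)}\le|\mathcal Z|\,e^{\varphi_A(h)+C\|A\|_F^2}. \]
For $k\ge1$ we have $|\mathcal Z|\le e^k(\sum_{j\in\mathbb Z}e^{-kj^2/n})^k\le e^k(1+\sqrt{\pi n/k})^k$, which proves the first bound. The other two follow because $k\le64\|L_+\|_F^2$, because $k\log(e+n/k)\le2\sqrt{kn}$, and because $t\mapsto t\log(e+n/t)$ is increasing.
\end{proof}

\section{Comparison with a random external field}\label{sec:comparison}

Let $w'$ be an independent copy of $w$ and put $\xi:=w-w'$. The $\xi_i$ are independent and symmetric, with $\E\xi_i^2\le2/p$ and $\E\xi_i^4\le2/p^3$.

\begin{lemma}\label{lem:convex}
If $\theta:\R\to\R$ is convex and $m\in[-1,1]$, then $\E\theta(w_im)\le\E\theta(m+\xi_i)$.
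\end{lemma}

\begin{proof}
The function $t\mapsto\E\theta(m+t(w_i-1))$ is convex, and at $t=m$ it equals the left side. At $t=1$ and $t=-1$ it is at most the right side, by Jensen's inequality conditionally on $w_i$ and on $w_i'$ respectively.
\end{proof}

\begin{theorem}\label{thm:comparison}
For every multilinear polynomial $J$ and every $p\in(0,1]$,
\[ \log\E_xe^{J(x)}\le\E\Psi(S)\le\E_\xi\log\E_xe^{J(x+\xi)}. \]
\end{theorem}

\begin{proof}
For any $\theta:\R\to\R$ we have the identity
\begin{equation}\label{eq:identity}
\E_{w_k}\frac1p\log\E_{x_k}e^{p\theta(w_kx_k)}=(1-p)\theta(0)+\log\E_{x_k}e^{p\theta(x_k/p)}=\log\E_{x_k}e^{\E_{w_k}\theta(w_kx_k)}.
\end{equation}

For the upper bound, let $y^{(k)}_i=x_i+\xi_i$ for $i\le k$ and $y^{(k)}_i=w_ix_i$ for $i>k$. Define
\[ T_k:=\E_{w,\xi}\,\frac1p\log\E_{x_{>k}}\Big(\E_{x_{\le k}}e^{J(y^{(k)})}\Big)^p. \]
Then $T_0=\E\Psi(S)$ and $T_n$ is the claimed upper bound, so it suffices to show $T_{k-1}\le T_k$. Condition on $\xi_{<k}$ and $w_{>k}$, and put
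\[ U_t(x_{>k}):=\E_{x_{<k}}\exp J\big(y^{(k)}_{<k},\,t,\,y^{(k)}_{>k}\big),\qquad\theta(t):=\log\|U_t\|_p, \]
where $\|U\|_p=(\E_{x_{>k}}U^p)^{1/p}$. The polynomial $J$ is affine in $t$, and sums and positive powers of log-convex functions are log-convex. Hence $\theta$ is convex.

The conditional value of $T_{k-1}$ is the left side of \eqref{eq:identity}. By Lemma~\ref{lem:convex} and the convexity of log-sum-exp, it is at most
\[ \log\E_{x_k}e^{\E_{\xi_k}\theta(x_k+\xi_k)}\le\E_{\xi_k}\log\E_{x_k}\|U_{x_k+\xi_k}\|_p\le\E_{\xi_k}\log\|\E_{x_k}U_{x_k+\xi_k}\|_p. \]
The last step is the reverse Minkowski inequality, valid for positive functions and $p\le1$. The right side is the conditional value of $T_k$.

The lower bound is a form of Shearer's inequality, and follows by induction on $n$. Take $\theta$ as above with $k=1$. By \eqref{eq:identity} and Jensen's inequality,
\[ \E\Psi(S)\ge\E_{w_{>1}}\log\E_{x_1}e^{\theta(x_1)}\ge\log\E_{x_1}e^{\E_{w_{>1}}\theta(x_1)}. \]
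The induction hypothesis for $J(x_1,\cdot)$ gives $\E_{w_{>1}}\theta(x_1)\ge\log\E_{x_{>1}}e^{J(x)}$.
\end{proof}

For an Ising model with $A=2J$ we have $J(x+\xi)=J(x)+x\cdot A\xi+\frac12\xi^TA\xi$, and the last term has mean zero. Hence
\begin{equation}\label{eq:field}
0\le nb\le\E\psi_A(A\xi)-\psi_A(0),\qquad\text{where}\quad\E\|A\xi\|_2^2\le\tfrac2p\|A\|_F^2=8n\kappa.
\end{equation}

\section{Proof of Theorem~\ref{thm:general}}

Since $\psi_A(h)-\psi_A(0)\le\|h\|_1\le\sqrt n\|h\|_2$, inequality \eqref{eq:field} gives
\begin{equation}\label{eq:bslow}
b\le\sqrt{8\kappa}.
\end{equation}
Together with Lemma~\ref{lem:reduction} and $\bar\beta\le\|J\|_F$, this gives $\err_q(J)\le(\sqrt8+8)\sqrt\kappa$, which proves \eqref{eq:slow}. As $2\sqrt{\kappa/q}\le(K+1)/q$, inequality \eqref{eq:fast} follows from Lemma~\ref{lem:reduction} and the next proposition.

\begin{proposition}
For every Ising model, $b\le C(K/q+\Lambda/\sqrt q)$.
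\end{proposition}

\begin{proof}
Split $A=2J$ as in \eqref{eq:split}, and note that $\|L_+\|_F\le\|L_+-L_-\|_F=2\Lambda$. By \eqref{eq:field} and Lemma~\ref{lem:mf},
\[ nb\le\E\varphi_A(A\xi)-\varphi_A(0)+C\|J\|_F^2+C\sqrt n\,\Lambda. \]
The last two terms are within the claimed bound because $q\le n$.

\emph{Step 1: linearization.} Since $A'\preceq\frac18\Id$, the function $f_{A'}$ is $\frac78$-strongly concave. So the maximizer $m(h)\in[-1,1]^n$ defining $\varphi_{A'}(h)$ is unique, is $2$-Lipschitz in $h$, and equals $\nabla\varphi_{A'}(h)$. In particular,
\[ \varphi_{A'}(h+\zeta)\le\varphi_{A'}(h)+m(h)\cdot\zeta+\|\zeta\|_2^2. \]
As $L_+\succeq0$, we also have
\[ \varphi_A(\zeta)=\max_{y\in[-1,1]^n}\Big(\varphi_{A'}(L_+y+\zeta)-\tfrac12y^TL_+y\Big). \]
Combining the two displays gives
\[ \varphi_A(\zeta)\le\varphi_A(0)+\sigma(\zeta)+\|\zeta\|_2^2,\qquad\text{where}\quad\sigma(\zeta):=\max_{y\in[-1,1]^n}m(L_+y)\cdot\zeta. \]
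The function $\sigma$ is convex and positively homogeneous, and $\sigma(\zeta)\le\|\zeta\|_1$. Take $\zeta=A\xi$. We have $\E\|A\xi\|_2^2\le8nK/q$ and
\[ \E\sigma(A\xi)\le\E\|(L_+-L_-)\xi\|_1+\E\sigma(B\xi)\le\sqrt8\,n\Lambda/\sqrt q+\E\sigma(B\xi). \]
It remains to bound $\E\sigma(B\xi)$.

\emph{Step 2: Gaussian noise.} Let $g$ be a standard Gaussian vector. The increments of the process $y\mapsto m(L_+y)\cdot g$ are dominated in $L^2$ by those of $y\mapsto2L_+y\cdot g$. By the Sudakov--Fernique inequality \cite[Theorem 7.2.11]{Ver}, their expected maxima are ordered in the same way:
\begin{equation}\label{eq:sf}
\E\sigma(g)\le2\E\|L_+g\|_1\le4\sqrt n\,\Lambda.
\end{equation}

\emph{Step 3: from $\xi$ to Gaussian noise.} Let $B_j$ be the $j$th column of $B$, and put $\Gamma=\sum_j\xi_j^2B_jB_j^T$. By the symmetry of $\xi$ and Jensen's inequality over the $|g_j|$,
\[ \E\sigma(B\xi)\le\sqrt{\pi/2}\;\E\sigma\Big(\sum_jg_j\xi_jB_j\Big)=\sqrt{\pi/2}\;\E\sigma(\Gamma^{1/2}g). \]
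We have $\E\Gamma\preceq\frac2pB^2\preceq\frac1p\Id$. Since $\|B_j\|_2\le\|A_j\|_2$, the matrix $\Gamma_0=\Gamma-\E\Gamma$ satisfies
\[ \E\|\Gamma_0\|_F^2\le\sum_j\E\xi_j^4\,\|B_j\|_2^4\le\frac{32K^2}{p^3n}. \]
The scalar inequality $t\le\frac1p+\frac p4t^2$ gives $\Gamma\preceq\frac2p\Id+\frac p4\Gamma_0^2$. The mean of a convex function of a centered Gaussian vector is monotone in the covariance. Therefore, using \eqref{eq:sf},
\[
\E\sigma(\Gamma^{1/2}g)\le\sqrt{\frac2p}\,\E\sigma(g)+\frac{\sqrt p}2\,\E\|\Gamma_0g\|_1
\le\frac{4\sqrt2\,n\Lambda}{\sqrt q}+\frac{\sqrt8\,nK}q.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:ferro}}

Let $A=2J$. For vertex weights $v\in[0,\infty)^n$ and $\eta\in[0,1]$, define
\[
G_\eta(v,m):=\frac12\sum_{i,j}A_{ij}v_iv_jm_im_j+\sum_iv_i\big(\eta m_i-I(m_i)\big),\qquad
\Phi_\eta(v):=\max_{m\in[-1,1]^n}G_\eta(v,m),
\]
and let $\Phi=\Phi_0$. Being a maximum of functions that are affine in each $v_j$, the function $\Phi_\eta$ is convex in each coordinate separately.

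If $A_S$ is the restriction of $A$ to $S\times S$, then $\Psi(S)=\frac1p\psi_{A_S/p}(0)$ and $\Phi(w)=\frac1p\varphi_{A_S/p}(0)$. Also $\Phi(\one)\le\psi_A(0)$. Apply Lemma~\ref{lem:mf} to $A_S/p$. The function $(t,s)\mapsto t\log(e+s/t)$ is jointly concave, $\E\|A_S/p\|_F^2=\|A\|_F^2$, and $\E|S|=q$. Hence
\begin{equation}\label{eq:tomf}
nb\le\E\Phi(w)-\Phi(\one)+Cn\kappa\log(e+1/\kappa).
\end{equation}

For the rest of this section, $A$ has nonnegative entries. The maximum defining $\Phi_\eta$ may then be taken over $m\in[0,1]^n$. On this set, $G_\eta(v,m)+\frac1{12}\sum_iv_im_i^4$ is concave in the variables $s_i=m_i^2$. Indeed, $\sqrt{s_is_j}$ and $\sqrt{s_i}$ are concave, and $I(\sqrt s)-s^2/12$ is convex. This change of variables is classical (compare \cite{BBL}), and related concavity properties of the ferromagnetic mean-field equations are used in \cite{Koe}.

\subsection{Arbitrary width}

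\begin{proposition}\label{prop:twothirds}
$\E\Phi(w)-\Phi(\one)\le8n\kappa^{2/3}$.
\end{proposition}

\begin{proof}
Let $\theta$ be convex. The value of $m_k$ is irrelevant when $w_k=0$, so by Lemma~\ref{lem:convex},
\begin{align*}
\E\max_{m_k\in[0,1]}\big[\theta(w_km_k)-w_kI(m_k)\big]&=\max_{m_k\in[0,1]}\big[\E\theta(w_km_k)-I(m_k)\big]\\
&\le\E\max_{m_k\in[0,1]}\big[\theta(m_k+\xi_k)-I(m_k)\big].
\end{align*}
We apply this to each coordinate in turn, conditionally on the noise in the others. Here $\theta(t)$ is the maximum of the remaining terms over the other coordinates of $m$, with $t$ as the $k$th argument of the quadratic form. It is a maximum of affine functions. Since $\E\xi^TA\xi=0$, the result is
\[ \E\Phi(w)\le\E\max_{m\in[0,1]^n}\big(f_A(m)+m\cdot A\xi\big). \]
Let $m^*$ maximize $f_A$ on $[0,1]^n$. Strong concavity in $s$ gives, for $m\in[0,1]^n$,
\[ f_A(m)\le\Phi(\one)-\frac1{12}\sum_i(m_i^2-m_i^{*2})^2\le\Phi(\one)-\frac1{12}\sum_i(m_i-m_i^*)^4. \]
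Now $\E[m^*\cdot A\xi]=0$ and $\max_t(\zeta t-t^4/12)\le2|\zeta|^{4/3}$. By Jensen's inequality and \eqref{eq:field},
\[ \E\Phi(w)-\Phi(\one)\le2\sum_i\E|(A\xi)_i|^{4/3}\le2n(8\kappa)^{2/3}.\qedhere \]
\end{proof}

\subsection{A bound on the weighted susceptibility}

\begin{lemma}\label{lem:hessian}
Let $0<\eta\le1$. Then $\Phi_\eta$ is smooth on $[0,\infty)^n$, up to the boundary, and $0\le\partial_j\Phi_\eta(v)\le1+(Av)_j$. Moreover, for every $\rho\ge0$,
\[
0\le\sum_jv_j\,\partial_j^2\Phi_\eta(v)\le5(2+\rho)\sum_{i,j}v_iv_jA_{ij}^2+5\sum_{j:\,v_j>0}\big((Av)_j-\rho\big)_+.
\]
\end{lemma}

\begin{proof}
\emph{The maximizer.} Let $V=\diag(v)$ and $T=\{i:v_i>0\}$. The function $G_\eta(v,\cdot)$ depends only on the coordinates in $T$. It is strictly concave in $(s_i)_{i\in T}$, and since $\eta>0$, its maximizer lies in $(0,1)^T$. So it has exactly one critical point in $(0,1)^T$. It follows that the equation
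\begin{equation}\label{eq:fixed}
u=\eta\one+AV\tanh u
\end{equation}
has exactly one solution $u\in(0,\infty)^n$, and that $m=\tanh u$ attains $\Phi_\eta(v)$. (The coordinates of $u$ outside $T$ are determined by those in $T$.) Note that $u_i\le1+(Av)_i$.

\emph{A spectral gap.} Put $A_v=V^{1/2}AV^{1/2}$ and $D=\diag(1/(1-m_i^2))$. By the AM--GM inequality and \eqref{eq:fixed}, every $y\in\R^n$ satisfies
\[ y^TA_vy\le\sum_{i,j}A_{ij}\frac{v_jm_j}{m_i}y_i^2\le\sum_i\frac{u_i}{m_i}y_i^2. \]
Let $R$ be the diagonal matrix with entries $R_i=\frac{u_i}{m_i}(1+\frac23m_i^2)$. We have
\[ 1\le\frac{u_i}{m_i}=\sum_{k\ge0}\frac{m_i^{2k}}{2k+1}\le\frac{1-\frac23m_i^2}{1-m_i^2},\qquad\frac{u_i}{m_i}=u_i\coth u_i\le1+u_i. \]
Consequently
\begin{equation}\label{eq:R}
\Id\preceq R\preceq D,\qquad R_i\le\tfrac53\big(2+(Av)_i\big).
\end{equation}
With $Y=R^{-1/2}A_vR^{-1/2}$ and $\Delta=\diag(m_i^2)$, the bound on $A_v$ gives
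\begin{equation}\label{eq:gap}
\Id-Y\succeq\Id-\big(\Id+\tfrac23\Delta\big)^{-1}\succeq\tfrac25\Delta\succ0.
\end{equation}
In particular, $D-A_v\succeq R-A_v\succ0$.

\emph{Derivatives.} The Jacobian of \eqref{eq:fixed} in $u$ is $\Id-AVD^{-1}$. It has the same determinant as $\Id-D^{-1/2}A_vD^{-1/2}$, so it is invertible. By the implicit function theorem and uniqueness, $u$ and $\Phi_\eta$ are smooth in $v$ up to the boundary. Since $\nabla_mG_\eta=0$ at the maximizer,
\[ \partial_j\Phi_\eta=m_ju_j-I(m_j)=\log\cosh u_j\in[0,u_j],\qquad\partial_j^2\Phi_\eta=m_j\,\partial_ju_j. \]
Differentiating \eqref{eq:fixed} gives $\partial_ju=m_jAe_j+AV^{1/2}z$, where $z=V^{1/2}D^{-1}\partial_ju$. Multiplying by $V^{1/2}$, we get $(D-A_v)z=m_jV^{1/2}Ae_j$. Since $A_{jj}=0$, it follows that
\[ v_j\,\partial_j^2\Phi_\eta=m_j^2\big[A_v(D-A_v)^{-1}A_v\big]_{jj}\ge0. \]
Replacing $D$ by $R$ can only increase this quantity. Thus
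\[ v_j\,\partial_j^2\Phi_\eta\le R_jt_j,\qquad\text{where}\quad t_j:=m_j^2\big[Y^2(\Id-Y)^{-1}\big]_{jj}\ge0. \]

\emph{Two bounds on $t_j$.} The matrix $Y^2(\Id-Y)^{-1}$ is positive semidefinite. So by \eqref{eq:gap} and $R\succeq\Id$,
\[ \sum_jt_j=\tr\big(\Delta Y^2(\Id-Y)^{-1}\big)\le\tfrac52\tr Y^2\le\tfrac52\sum_{i,j}v_iv_jA_{ij}^2. \]
Next, $Y^2(\Id-Y)^{-1}=(\Id-Y)^{-1}-\Id-Y$ and $Y_{jj}=0$, so \eqref{eq:gap} also gives $t_j\le\frac52$. Finally, $t_j=0$ if $v_j=0$, because the $j$th row of $Y$ then vanishes. By \eqref{eq:R}, $R_j\le\frac53(2+\rho)+\frac53((Av)_j-\rho)_+$. Using the bound on $\sum_jt_j$ for the first summand and the bound on each $t_j$ for the second completes the proof.
\end{proof}

\subsection{Interpolation along a branching diffusion}

The Feller diffusion is the nonnegative martingale solving $dX=\sqrt{2X}\,dW$ with $X(0)=1$, where $W$ is Brownian motion. It is a squared Bessel process of dimension zero run at half speed, and
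\[ \E e^{-\lambda X(t)}=\exp\Big(-\frac{\lambda}{1+\lambda t}\Big)\qquad(\lambda\ge0); \]
see \cite[Chapter XI, \S1]{RY}. In particular, its moments are bounded on bounded time intervals, and
\begin{equation}\label{eq:feller}
\E X(t)=1,\qquad\operatorname{Var}X(t)=2t,\qquad\Pr[X(t)>0]=1-e^{-1/t}\le1/t.
\end{equation}

\begin{proposition}\label{prop:linear}
$\E\Phi(w)-\Phi(\one)\le C(1+\beta)n\kappa$.
\end{proposition}

\begin{proof}
Fix $\eta\in(0,1]$, and let $X=(X_1,\dots,X_n)$ consist of independent Feller diffusions. By \eqref{eq:feller}, after adding independent randomness, there is an event $E_j$ of probability exactly $p$ containing $\{X_j(1/p)>0\}$. Then $\E[X_j(1/p)\mid\one_{E_j}]=\one_{E_j}/p$, which has the law of $w_j$. Since $\Phi_\eta$ is separately convex, Jensen's inequality in one coordinate at a time gives
\[ \E\Phi_\eta(w)\le\E\Phi_\eta(X(1/p)). \]
By It\^o's formula,
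\[ \E\Phi_\eta(X(1/p))-\Phi_\eta(\one)=\int_0^{1/p}\E\sum_jX_j(t)\,\partial_j^2\Phi_\eta(X(t))\,dt. \]
The stochastic integral has mean zero because $\nabla\Phi_\eta$ grows at most linearly.

Apply Lemma~\ref{lem:hessian} with $\rho=2\beta+1$. Since $A$ has zero diagonal, $\E\sum_{i,j}X_iX_jA_{ij}^2=\|A\|_F^2$. For the same reason, $(AX)_j$ is independent of $X_j$. It has mean at most $2\beta$ and variance $2t\|A_j\|_2^2$. Using $(y-1)_+\le y^2/4$, we get
\[ \E\Big[\one_{X_j(t)>0}\big((AX(t))_j-\rho\big)_+\Big]\le\frac1t\cdot\frac{2t\|A_j\|_2^2}4=\frac{\|A_j\|_2^2}2. \]
So the integrand is at most $C(1+\beta)\|J\|_F^2$ at every time. As $\|J\|_F^2/p=n\kappa$, this proves the bound for $\Phi_\eta$. Now let $\eta\to0$, using $|\Phi_\eta(v)-\Phi(v)|\le\eta\|v\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ferro}]
By \eqref{eq:tomf} and Proposition~\ref{prop:linear}, $b\le C\kappa(\beta+\log(e+1/\kappa))$. We also have $b\le C\kappa^{2/3}$. For $\kappa\le1$ this follows from \eqref{eq:tomf} and Proposition~\ref{prop:twothirds}, and for $\kappa>1$ it follows from \eqref{eq:bslow}. Lemma~\ref{lem:reduction} completes the proof, since $\sqrt{\kappa/q}\le q^{-1/2}+\min\{\kappa,\kappa^{2/3}\}$.
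\end{proof}

\section{Proof of Theorem~\ref{thm:mrf}}

Put $a_d=n^{d/2}\|J_{=d}\|_F/\sqrt q$. We bound $nb$ and the two terms on the right of \eqref{eq:red}.

By Theorem~\ref{thm:comparison}, $0\le nb\le\sum_d\E\max_x|J_{=d}(x+\xi)-J_{=d}(x)|$. Expand in the monomials of $x$. Distinct multilinear monomials in $\xi$ are orthogonal, so by Cauchy--Schwarz the $d$th term is at most
\[
\sum_{k=1}^d\sum_{|\gamma|=d-k}\E\Big|\sum_{\alpha\supset\gamma,\,|\alpha|=d}J_\alpha\xi^{\alpha\setminus\gamma}\Big|
\le\sum_{k=1}^d\bigg[\binom n{d-k}\binom dk\Big(\frac2p\Big)^k\bigg]^{1/2}\|J_{=d}\|_F.
\]
The bracket is at most $n^d\frac{2^{d-k}}{(d-k)!}(4/q)^k\le2n^d(4/q)^k$. As $q\ge16$, we get $nb\le4\sqrt2\sum_da_d$.

The first term of \eqref{eq:red} is at most $\sum_d(2d/\sqrt{d!})\,a_d\le2\sqrt2\sum_da_d$.

For the second term, Minkowski's inequality lets us treat each degree $d=k+1$ separately. For coefficients $c_\gamma$ indexed by sets of size $k$,
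\[
\E\Big(\sum_\gamma c_\gamma w^\gamma\Big)^2=\sum_{\gamma,\gamma'}c_\gamma c_{\gamma'}p^{-|\gamma\cap\gamma'|}
\le\|c\|_2^2\sum_{j=0}^k\binom kj\binom n{k-j}p^{-j}
\le\|c\|_2^2\,n^k\sum_{j=0}^k\frac{2^{k-j}}{(k-j)!}\Big(\frac2q\Big)^j.
\]
Take $c_\gamma=|J_{\gamma\cup\{i\}}|$ for $\gamma\not\ni i$. The values of $\|c\|_2^2$ sum over $i$ to $(k+1)\|J_{=d}\|_F^2$. Now $k+1\le(j+1)(k-j+1)$, and $(l+1)2^l/l!\le6$ for all $l\ge0$. So the square of the contribution of degree $d$ is at most $6a_d^2\sum_{j\ge0}(j+1)8^{-j}\le8a_d^2$.

The three bounds add up to $8\sqrt2\sum_da_d\le12\sum_da_d$.\qed

\appendix
\section{Appendix: Sample complexity lower bounds}

We prove Theorem~\ref{thm:lower}. Fix $M$, let $d$ be a large multiple of $M$, and put $p=M/d$ and $A=2J$. Taking disjoint copies of a model, with $p$ fixed, leaves $b$, $\kappa$, $\beta$ and $\bar\beta$ unchanged while $q\to\infty$. By Lemma~\ref{lem:reduction}, $\err_q(J)$ then tends to $b$. So it suffices to bound $b$ from below for one copy. In (a)--(c) we have $n=\Theta(d)$ and $\|A\|_F=O(1)$, so Lemma~\ref{lem:mf} gives $\psi_A(0)=\Phi(\one)+o(d)$ as $d\to\infty$. We always have $\Psi(S)\ge\Phi(w)$.

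\paragraph{(a) Competing phases.}
Take three parts $V_1,V_2,V_3$ of size $d$, with $A_{ij}=-2/d$ between different parts and $A_{ij}=0$ otherwise. Then $\beta=2$ and $\kappa=2/M$. Put $s_a=|S\cap V_a|/M$. By the convexity of $I$,
\[ \Phi(w)=d\max_{m\in[-1,1]^3}g(s,m),\qquad g(s,m):=-2\sum_{a<a'}s_as_{a'}m_am_{a'}-\sum_as_aI(m_a), \]
and likewise $\Phi(\one)=d\max_mg(\one,m)$. Let $m$ attain the latter maximum. It is nonzero, as $g(\one,(t,-t,0))>0$ for small $t\ne0$. It satisfies $\artanh m_a=u_a:=-2\sum_{a'\ne a}m_{a'}$.

The $|m_a|$ are not all equal. Otherwise two coordinates would agree, say $m_1=m_2$, and $u_1$ would be zero or opposite in sign to $m_1$. So assume $|m_1|\ne|m_2|$, and let $m'$ be $m$ with these two coordinates exchanged. Both $g(s,m)$ and $g(s,m')$ have mean $g(\one,m)$, and
\[ g(s,m)-g(s,m')=(s_1-s_2)\big[-2s_3m_3(m_1-m_2)-I(m_1)+I(m_2)\big]. \]
The bracket is independent of $s_1-s_2$. Its mean is $\gamma=\log\cosh u_1-\log\cosh u_2$, a nonzero absolute constant. Hence, by the central limit theorem,
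\[ \E\max\{g(s,m),g(s,m')\}-g(\one,m)\ge\tfrac12|\gamma|\,\E|s_1-s_2|\ge c/\sqrt M. \]
So $b\ge c/\sqrt M$ for large $d$.

\paragraph{(b) A critical clique with hubs.}
Take a clique $U$ of size $d$ with $A_{ij}=1/d$. Add an independent set $T$ of size $d/M$, joined to all of $U$ with $A_{ij}=\sqrt M/d$. Then $\bar\beta\le2$ and $\kappa\to3/(4(M+1))$ as $d\to\infty$. Let
\[ \phi(h)=\max_{\mu\in[0,1]}\big(\mu^2/2+h\mu-I(\mu)\big)\ge0. \]
The series for $I$ shows that $\phi(h)\sim c_0h^{4/3}$ as $h\downarrow0$, with $c_0=\frac34\,3^{1/3}$. By the convexity of $I$, $\Phi(\one)\le d\,\phi(M^{-1/2})$.

Let $N=|S\cap T|$. To bound $\Phi(w)$ from below, set $m_i=1$ on $T$, and on $U$ set $m_i$ equal to the maximizer for $\phi(NM^{-1/2})$. Averaging over $S\cap U$ gives
\[ \E[\Phi(w)\mid N]\ge d\,\phi(NM^{-1/2})-\frac{dN}M\log2-\frac12. \]
As $d\to\infty$, $N$ converges in law to a Poisson variable $N_0$ of mean one. By Fatou's lemma, as $M\to\infty$,
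\[ \liminf_{d\to\infty}b\ge\big(c_0(\E N_0^{4/3}-1)-o(1)\big)M^{-2/3}. \]
This suffices, since $\E N_0^{4/3}>1$.

\paragraph{(c) A critical clique.}
Take the clique $U$ alone. Then $\beta\le1/2$ and $\kappa\to1/(4M)$. Also $\Phi(\one)=0$, because $A\preceq\Id$ and $I(m)\ge m^2/2$. We have $\Psi(S)=F(|S|)/p$, where
\[ F(N)=\log\E_x\exp\Big(\frac1M\sum_{i<j\le N}x_ix_j\Big). \]
By Jensen's inequality, $F$ is nonnegative and nondecreasing. Using a standard Gaussian $g$ and the inequality $\log\cosh t\ge t^2/2-t^4/12$, we get
\[ e^{F(M)+1/2}=\E\cosh^M(g/\sqrt M)\ge\frac1{\sqrt{2\pi}}\int_\R e^{-t^4/(12M)}\,dt\ge cM^{1/4}. \]
Since $\Pr[|S|\ge M]\ge1/3$, we conclude that $b\ge F(M)/(3M)-o(1)\ge c\log M/M$ for large $d$.

\paragraph{(d) High temperature.}
Take any $d$-regular graph, with $A_{ij}=1/(8d)$ on its edges. Then $\Lambda=0$, $\kappa=1/(256M)$ and $\Phi(\one)=0$. Lemma~\ref{lem:mf} with $k=0$ gives $\psi_A(0)\le Cn/d$. In the sample, put $a=1/(8M)$ and write each edge factor as $e^{ax_ix_j}=(1+x_ix_j\tanh a)\cosh a$. Every term in the expanded product has nonnegative mean, so
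\[ \E\Psi(S)\ge\frac1p\cdot\frac{p^2nd}2\log\cosh\frac1{8M}\ge\frac{cn}M. \]
Hence $b\ge c/M$ for large $d$. The graph was arbitrary, so in place of disjoint copies one may use a sequence of $d$-regular expanders with $n\to\infty$.\qed

\end{document}
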